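# The Exact Cost of Black-Box Robust Smoothing with Pseudo Data

Claude

*Autonomous unpublished manuscript*

## Summary

Pseudo data allow a smoother built for Gaussian errors to be reused on heavy tailed data. This paper determines the best worst-case accuracy of any procedure that reuses a smoother as a subroutine. The benchmark is the root mean squared error of the smoother on Gaussian data with variance $s^2$. Over smoothers with Lipschitz constant $L$, the smallest possible inflation of this error is $1/(1-L\gamma)_+$, where $\gamma$ is an explicit index of the error model.

The formula is proved in three settings. The first has a bounded signal and symmetric gross errors whose law may vary between observations; here it holds in the limit of large $s$. The other two have symmetric errors with a given density at zero, or errors with a known smooth density; there it holds for every $s$, in the limit of a small supremum norm neighbourhood of the signal. A randomized, cross-fitted ES–algorithm attains the bound, with a geometrically decreasing remainder and constants free of the sample size. No procedure making subexponentially many calls improves on it. In the first setting, a contamination fraction $\alpha$ can be tolerated if and only if $\alpha<2/(L+1)$. The signal need not be smooth and the errors need not have moments.

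*Some key words:* Breakdown; ES–algorithm; Gross error model; Oracle complexity; Pseudo data; Robust smoothing; Wasserstein distance.

## 1. Introduction

The ES–algorithm of Oh, Nychka and Lee (2007) adds transformed residuals to the current fit, passes the result to a least squares smoother, and repeats. Their equivalence theorem concerns quadratic penalties, but their Remark 1 proposes inserting any smoother, including a nonlinear one that tunes itself. The smoother then becomes a black box.

This raises two questions. How much of the Gaussian accuracy of a black box can be retained under heavy tailed errors? Could a different way of calling it retain more than a pseudo data iteration does?

We answer both questions for Lipschitz smoothers, in the three settings described in the Summary. The algorithm is changed in two ways. Its pseudo data are randomized so that their ideal version is exactly Gaussian. Also, each fitted value is taken from a call in which the corresponding observation is masked.

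For any measurable smoother, the resulting empirical pseudo data differ from Gaussian data by at most a multiple of the current error. With a suitable randomization this multiple approaches $\gamma$, which gives the inflation factor $1/(1-L\gamma)$. We then prove that no black-box procedure with subexponentially many calls has a smaller factor. If $L\gamma\ge1$, none has a finite factor.

### 1·1. *Previous work*

Cox (1983) introduced pseudo data to analyse robust splines. Grama and Nussbaum (2002) prove asymptotic equivalence to a Gaussian model for smooth signals and a known error law. Brown, Cai and Zhou (2008) and Cai and Zhou (2009) apply Gaussian procedures to bin medians; the equivalence theorem in the latter paper needs a Hölder exponent above $3/4$.

Without smoothness, the closest work is Lou, Bresler and Pananjady (2024). For certain known error laws they transform the observations one at a time into nearly Gaussian ones, at a variance that grows logarithmically with the sample size. Here feedback from the smoother keeps the variance fixed, the error law may be unknown, and there is a matching lower bound.

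Black-box denoisers also appear in plug-and-play methods (Venkatakrishnan et al., 2013), whose convergence under Lipschitz conditions is studied by Ryu et al. (2019). The aim of keeping the input of a denoiser Gaussian appears in Metzler et al. (2016), for random measurement matrices.

Several of our tools are borrowed. Masking is used by Batson and Royer (2019), and the sign change in §2·2 is the construction of Azzalini (1985). Lemma 2 is a form of the information bound of Russo and Zou (2016). Hiding a solution from the queries of an algorithm is a standard device of oracle complexity (Nemirovski and Yudin, 1983).

### 1·2. *Outline of the paper*

Section 2 defines the problem and the pseudo data. Section 3 gives the algorithm and a finite sample bound. Section 4 gives the optimality results, and Section 5 concludes. Proofs are in the Appendices.

## 2. Black-box robust smoothing

We observe
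$$y_i=g_i+\epsilon_i,\qquad i=1,\dots,n. \tag{1}$$
The errors are independent, and their laws $F_i$ belong to a class $\mathcal F$. The vector $g$ lies in a known box
$$\mathcal B=\{f:\max_i|f_i-g^0_i|\le\delta\},$$
and $\Pi$ denotes projection onto $\mathcal B$.

We write $\|\cdot\|$ for the Euclidean norm and $\|X\|_{L^2}=(E\|X\|^2)^{1/2}$. The Wasserstein distance $W_2(X,X')$ is the infimum of $\|X-X'\|_{L^2}$ over couplings of the two laws. The letter $Z$ denotes a standard normal variable or vector. Its scalar density and distribution function are $\varphi$ and $\Phi$. We put $\bar\Phi=1-\Phi$, and $\varphi_s$ is the $N(0,s^2)$ density.

### 2·1. *Smoothers and their Gaussian risk*

A smoother is a measurable map $S:\mathbb R^n\to\mathbb R^n$. Any data-driven tuning is part of $S$. Its Gaussian error is
$$r(S,g)=\|S(g+sZ)-g\|_{L^2}.$$
To include discontinuous smoothers, define also
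$$h_L(z)=\sup_{z'}\{\|S(z')-g\|-L\|z'-z\|\},\qquad r_L(S,g)=\|h_L(g+sZ)\|_{L^2}.$$
When finite, $h_L$ is an $L$-Lipschitz majorant of $\|S(z)-g\|$.

If $S$ is $L$-Lipschitz then $r_L=r$. Least squares with a closed convex penalty has $L=1$. Appendix A bounds $r_4$ for arbitrary penalties.

A *black-box procedure* sees $y$ and knows $\mathcal F,\mathcal B,s$ and $L$. It may randomize and compute without limit. It learns about $S$ only by evaluating it at adaptively chosen points.

### 2·2. *Gaussian pseudo data*

Let $k(w\mid y)=\varphi_s(w)c(w,y)$ be a probability density in $w$ for each $y$. Call this kernel *admissible* if $c$ is bounded away from zero, $c$ and its derivatives of order at most two are bounded and continuous, and
$$\int c(w,y)\,dF(y)=1\qquad(w\in\mathbb R,\ F\in\mathcal F). \tag{2}$$
If $w_i$ is drawn from $k(\cdot\mid\epsilon_i)$, the *pseudo data* $g_i+w_i$ then have exactly the law of $g+sZ$.

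For symmetric errors, a basic example is
$$c(w,y)=1+\beta(w/s)\chi(y), \tag{3}$$
with smooth odd functions satisfying $\sup|\beta|\sup|\chi|<1$. To sample from it, draw $w\sim N(0,s^2)$ and reverse its sign with probability $\{1-\beta(w/s)\chi(y)\}/2$. The function $\chi$ plays the role of a bounded robust score.

Define
$$V(w,y)=\frac{\int_w^\infty\partial_yk(x\mid y)\,dx}{k(w\mid y)},\qquad v_F(w,u)=\int V(w-u,y-u)\,c(w,y)\,dF(y).$$
Thus $V$ is the rate at which a quantile of $k(\cdot\mid y)$ moves with $y$. It is bounded, because $\int\partial_yk(x\mid y)\,dx=0$ and $\bar\Phi(|t|)/\varphi(t)\le(\pi/2)^{1/2}$. The quality of the kernel is measured by
$$\Gamma=\sup_{F\in\mathcal F,\ |u|\le2\delta}\|1-v_F(sZ,u)\|_{L^2}. \tag{4}$$

## 3. Empirical pseudo data and a cross-fitted ES–algorithm

Fix an admissible kernel and an integer $K\ge2$.

1. Start from $\hat g^0=g^0$.

2. For $t=0,1,\dots$, perform the following steps with fresh randomness.

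   **E-Step.** Independently draw $w_i\sim k(\cdot\mid y_i-\hat g^t_i)$, $w_i^*\sim N(0,s^2)$ and labels $\ell_i$ uniform on $\{1,\dots,K\}$. For $j=1,\dots,K$ put
   $$z_i^{t,j}=\begin{cases}\hat g_i^t+w_i^*,&\ell_i=j,\\ \hat g_i^t+w_i,&\ell_i\ne j.\end{cases}$$

   **S-Step.** Evaluate $S$ at these $K$ vectors and set $\hat g_i^{t+1}=\{\Pi S(z^{t,\ell_i})\}_i$.

Write $e_t=\|\hat g^t-g\|_{L^2}$ and $\bar e_t=\max(e_t,e_{t-1})$, with $e_{-1}=e_0$. The following constants do not depend on $n$ or $S$:
$$b=1+\sup|V|,\qquad \kappa=(\sup c)\Big\{\frac1s+\frac{\delta}{s^2}+\sup|(\partial_w+\partial_y)\log c|\Big\}^2,$$
$$\omega=\delta(K\kappa)^{1/2},\qquad \Gamma_*=\Gamma+K^{-1}+2b\omega^{1/2}+8b\omega .$$

**THEOREM 1.** *For every $n$, every smoother $S$, every $g\in\mathcal B$ and all $F_i\in\mathcal F$,*
$$W_2(z^{t,j},\,g+sZ)\le\Gamma_*\bar e_t\qquad(t\ge0,\ 1\le j\le K). \tag{5}$$
*For every $L$ such that $q=L\Gamma_*+(2K)^{1/2}\omega<1$,*
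$$e_t\le\frac{r_L(S,g)}{1-q}+q^{t/2}\|g^0-g\|. \tag{6}$$

The same observations are used in every round. The current fit therefore depends on the errors through an arbitrary map, and controlling this dependence is the main task of the proof.

## 4. Optimality theory

### 4·1. *Three error models*

Each of the following assumptions specifies a separate model.

*Assumption 1 (gross errors).* The class $\mathcal F$ consists of all laws $(1-\alpha)F_0+\alpha H$ with $H$ symmetric, as in Huber (1964). Here $0<\alpha<1$, and $F_0$ is a given symmetric law with a density.

*Assumption 2 (given density at zero).* The class $\mathcal F$ consists of all symmetric laws with $|F(t)-1/2-f_0t|\le C_0t^2$ for all $t$. Here $f_0>0$ and $C_0\ge f_0^2$ are given.

*Assumption 3 (known law).* The class is $\{F\}$, where $F$ has finite Fisher information and a density $f$ with $f$ and $f'$ bounded and continuous.

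Under Assumption 1 define
$$\gamma=\frac{\alpha}{2-\alpha}. \tag{7}$$

Under Assumption 3 let $\sigma=-f'/f$ be the score, and put
$$I(p)=\inf_\lambda\big[\lambda p+E\{\sigma(\epsilon)-\lambda\}_+\big].$$
This is the integral over $(0,p)$ of the decreasing rearrangement of $\sigma(\epsilon)$. It is also the slope of the power of the locally most powerful level $p$ test for location. It is concave and vanishes at $0$ and $1$. For standard normal errors it equals $I_\Phi(p)=\varphi\{\Phi^{-1}(p)\}$.

Under Assumption 2 put $I(p)=2f_0\min(p,1-p)$. This is the same function computed for the Laplace density $f_0e^{-2f_0|t|}$, whose law belongs to $\mathcal F$.

Under Assumption 2 or 3 define
$$\gamma^2=\int_0^1\Big\{1-\frac{sI(p)}{I_\Phi(p)}\Big\}_+^2dp. \tag{8}$$

### 4·2. *Theorems for the optimal inflation factor*

**THEOREM 2.** *Let $L,\eta>0$ satisfy $L\gamma+\eta<1$. Suppose that either*

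*a) Assumption 1 holds, $\delta$ is arbitrary and $s\ge s_0(\mathcal F,\delta,L,\eta)$; or*

*b) Assumption 2 or 3 holds, $s$ is arbitrary and $\delta\le\delta_0(\mathcal F,s,L,\eta)$,*

*for suitable constants $s_0<\infty$ and $\delta_0>0$. Then there are an admissible kernel and a number $K$ such that, for all $n$, $t$, $S$, $g\in\mathcal B$ and $F_i\in\mathcal F$,*
$$\|\hat g^t-g\|_{L^2}\le\frac{r_L(S,g)}{1-L\gamma-\eta}+(L\gamma+\eta)^{t/2}\|g^0-g\|.$$

**THEOREM 3.** *Suppose one of Assumptions 1–3 holds, and fix any $s,\delta,L,\eta>0$. There are $c_0>0$ and $d\in(0,\delta]$ with the following property for all large $n$. For every black-box procedure $\hat g$ making at most $e^{c_0n}$ calls, there exist an $L$-Lipschitz smoother $S$, laws $F_i\in\mathcal F$ and $g\in\mathcal B$ such that $\|g-g^0\|=d\sqrt n$ and*
$$r(S,g)\le\{(1-L\gamma)_++\eta\}\,d\sqrt n,\qquad \|\hat g-g\|_{L^2}\ge(1-\eta)\,d\sqrt n .$$

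Call $R$ *attainable* if, for every $\tau>0$, some sequence of black-box procedures with $e^{o(n)}$ calls satisfies
$$\|\hat g-g\|_{L^2}\le R\,r(S,g)+\tau\|g^0-g\|$$
for all $L$-Lipschitz $S$, $g\in\mathcal B$ and $F_i\in\mathcal F$. Let $R^*$ be the infimum of the attainable values. Theorems 2 and 3 give the following at once.

**COROLLARY 1.** *Under each of Assumptions 1–3, $R^*\ge1/(1-L\gamma)_+$ for all $s$ and $\delta$. Moreover*
$$R^*\longrightarrow\frac1{(1-L\gamma)_+}$$
*as $s\to\infty$ under Assumption 1, and as $\delta\to0$ under Assumption 2 or 3. When $L\gamma<1$, the upper bound uses $O\{\log(1/\tau)\}$ calls.*

### 4·3. *Consequences*

*Breakdown.* Under Assumption 1, $R^*$ is finite for some $s$ if and only if
$$\alpha<\frac2{L+1}.$$
Nonexpansive smoothers therefore tolerate every $\alpha<1$. At or above the threshold, no fixed increase of the Gaussian variance helps.

*The variance needed.* Under Assumption 2, put $a=2sf_0$. Then
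$$\gamma^2=E\{1-a\bar\Phi(|Z|)/\varphi(Z)\}_+^2 .$$
For $t>0$ the ratio $\bar\Phi(t)/\varphi(t)$ decreases and lies between $t/(1+t^2)$ and $1/t$. Hence, for $a\ge2$,
$$2(a+1)^{-2}\bar\Phi(a+1)\le\gamma^2\le2\bar\Phi(a-1).$$
The critical variance, at which $L\gamma=1$, thus satisfies $s^2\sim f_0^{-2}\log L$ as $L\to\infty$. This is $4\log L$ times the asymptotic variance constant of the median.

*Fisher efficiency.* Under Assumption 3, $\gamma=0$ exactly when $Z/s$ is dominated by $\sigma(\epsilon)$ in the convex order. At the Fisher variance $s^2=1/E\sigma(\epsilon)^2$, the two variances agree, so domination forces the score to be normally distributed. For every other law, lossless black-box transfer at the Fisher variance is impossible. If the score is bounded, as for $t$ and logistic errors, it is impossible at every $s$.

## 5. Conclusions

In the three settings studied, a pseudo data iteration is an optimal way to reuse a Lipschitz smoother. Its cost is given by the one-dimensional index (7) or (8).

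The optimality is a worst-case statement. The smoothers in Theorem 3 are constructed for the purpose, and smoothers with more structure may lose less. The results concern the modified algorithm of Section 3 and make no claim about the original ES–algorithm. We have not determined $R^*$ for general fixed $s$ and $\delta$, nor studied numerical performance.

## A. Comments on assumptions

*The box.* Under Assumption 1, any known bound on $\max|g_i|$ suffices, with $g^0=0$. Under Assumptions 2 and 3 the box must be narrow, but it need not shrink with $n$.

Its centre can be computed from $N$ of the observations. Afterwards replace each of these by $g_i^0$ plus a simulated error from a law in $\mathcal F$. Condition on the discarded observations and suppose that $g\in\mathcal B$. The new data follow (1) with a signal $g'\in\mathcal B$ satisfying $\|g'-g\|\le\delta\sqrt N$. For $L$-Lipschitz $S$,
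$$r(S,g')\le r(S,g)+(L+1)\delta\sqrt N,$$
so Theorem 2 gains an additive term $O(\sqrt N)$.

For example, take Assumption 2, equally spaced points and a bounded equicontinuous class of functions. By Hoeffding's inequality, medians of $O(\log n)$ observations in a fixed number of intervals give $g\in\mathcal B$ with probability at least $1-n^{-2}$.

*Discontinuous smoothers.* Let $S(z)$ minimize $\|z-f\|^2+p(f)$ for an arbitrary penalty, as hard thresholding does. Fix $f^*$ with $p(f^*)$ finite, and put
$$Q(x)=\|f^*-g\|^2+p(f^*)+\sup_f\{2\langle x,f-f^*\rangle-p(f)-\tfrac12\|f-g\|^2\}.$$
This is the quantity bounded in the usual proofs of Gaussian oracle inequalities. Taking $f=f^*$ shows that $\|f^*-g\|^2\le2Q$.

For $\rho=\|S(g+x+\Delta)-g\|$, comparison of the criterion at the minimizer and at $f^*$ gives
$$\rho^2-2Q\le4\|\Delta\|\{\rho+(2Q)^{1/2}\}.$$
Thus $\rho\le(2Q)^{1/2}+4\|\Delta\|$ and $r_4^2\le2EQ(sZ)$. Such oracle inequalities therefore transfer through Theorem 2 whenever $\gamma<1/4$.

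## B. Proof of Theorem 1

The proof joins the ideal and empirical pseudo data by a path, compares the path with a product law, bounds its speed, and assembles the folds. Lemmas 1 and 2 are in Appendix E.

*The path.* Fix $t$ and $j$. Put $u=\hat g^t-g$ and $m_i=1\{\ell_i=j\}$, and note that $|u_i|\le2\delta$. Let $\Psi(y,\cdot)$ be the quantile function of $k(\cdot\mid y)$. Implicit differentiation gives $\partial_y\Psi=V(\Psi,y)$.

With fresh independent uniform variables $U_i$, define for $0\le\tau\le1$
$$x_i(\tau)=\tau u_i+(1-m_i)\Psi(\epsilon_i-\tau u_i,U_i)+m_i\,s\,\Phi^{-1}(U_i).$$
By (2), $x(0)$ has the law of $sZ$, and we may take $x(1)=z^{t,j}-g$. The derivative is $\dot x_i=u_iD_i$, where
$$D_i=1-(1-m_i)V(x_i-\tau u_i,\epsilon_i-\tau u_i),\qquad|D_i|\le b.$$

The laws of $x(\tau)$ solve the continuity equation with velocity field $E(\dot x\mid x)$. The $W_2$ distance between the ends of such a curve is at most the integral of the $L^2$ norm of its velocity (Ambrosio, Gigli and Savaré, 2008, Theorem 8.3.1). To prove (5), it is therefore enough to show for each $\tau$, with $x=x(\tau)$, that
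$$E\sum_ia_i(x)u_iD_i\le\Gamma_*\bar e_t \tag{9}$$
for all bounded measurable $a$ with $\|a(x)\|_{L^2}\le1$.

*A product law.* Suppose $t\ge1$. Let $\ell'$ be the labels of the previous round, fix $j'$, and put
$$x'=z^{t-1,j'}-g,\qquad \mathcal J=\{i:\ell_i'=j'\},\qquad R(\cdot)=\Pi S(g+\cdot)-g.$$
The S-Step gives $u_i=R_i(x')$ for $i\in\mathcal J$.

Let $Q$ be the actual law of $(\epsilon,\ell',x',m,x)$. Define a second law $P$ as follows. The variables $\epsilon,\ell',m$ keep their actual law, under which they are independent. Given them, all coordinates of $x'$ and $x$ are independent. The density of $x_i'$ is $\varphi_s$ if $i\in\mathcal J$, and $k(\cdot\mid\epsilon_i)$ otherwise. The density of $x_i$ is $\varphi_s$ if $m_i=1$, and $k(\cdot\mid\epsilon_i)$ otherwise.

Under $Q$, condition on the errors, the earlier rounds and the labels of the round in question. Then each of $x'$ and $x$ has a product density of the form in Lemma 1, with shifts $\hat g^{t-1}-g$ and $\tau u$ respectively. The labels are fresh under both laws. The chain rule, convexity of relative entropy and Lemma 1 give
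$$\mathrm{KL}(Q\,\|\,P)\le\kappa(e_{t-1}^2+e_t^2)\le2\kappa\bar e_t^2. \tag{10}$$

The law $P$ is a product over $i$. By (2), under $P$ the variable $x_i$ is $N(0,s^2)$ and independent of $m_i$. Given $x_i$ and $m_i=0$, the error $\epsilon_i$ has law $c(x_i,y)\,dF_i(y)$. For $i\in\mathcal J$, masking makes $x_i'$ independent of $(\epsilon_i,m_i,x_i)$. Consequently, for $i\in\mathcal J$ and with $u_i=R_i(x')$,
$$E_P(D_i\mid\ell',x',x)=\bar D_i:=1-(1-K^{-1})\,v_{F_i}(x_i,\tau u_i), \tag{11}$$
$$E_P(\bar D_i^2\mid\ell',x')\le(\Gamma+K^{-1})^2. \tag{12}$$
Also $|\bar D_i|\le b$.

*The speed.* Apply Lemma 2 with $X=(\ell',x',x)$, $Y_i=(\epsilon_i,m_i)$ and $\zeta_i=(D_i-\bar D_i)1\{i\in\mathcal J\}$. By (10), (11) and $|u_i|\le2\delta$,
$$E\sum_{i\in\mathcal J}a_iu_i(D_i-\bar D_i)\le8b\delta\kappa^{1/2}\bar e_t\Big(E\sum_{i\in\mathcal J}a_i^2\Big)^{1/2}.$$
Summing over $j'$ and using the Cauchy–Schwarz inequality,
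$$E\sum_ia_iu_i(D_i-\bar D_i)\le8b\omega\bar e_t. \tag{13}$$

Apply Lemma 2 again, now with $X=(\ell',x')$ and $Y_i=x_i$. For $i\in\mathcal J$ use the coefficients $u_i^2$ and the variables $\bar D_i^2-E_P(\bar D_i^2\mid X)$, which are bounded by $b^2$. Using (12) and $u_i^4\le4\delta^2u_i^2$, and summing over $j'$, we obtain
$$E\sum_iu_i^2\bar D_i^2\le\{(\Gamma+K^{-1})^2+4b^2\omega\}\,\bar e_t^2.$$
Hence
$$E\sum_i a_iu_i\bar D_i\le(\Gamma+K^{-1}+2b\omega^{1/2})\,\bar e_t.$$
Together with (13), this proves (9).

When $t=0$, the vector $u$ is not random. The same argument applies with $\ell'$ and $x'$ deleted and with the single set $\mathcal J=\{1,\dots,n\}$. This proves (5).

*Assembling the folds.* Now take $x=x(1)$ and $\rho=\|R(x)\|_{L^2}$. Projection onto $\mathcal B$ does not increase the distance to $g$, so $\|R(x)\|\le h_L(g+x)$. By (5),
$$\rho\le r_L+L\Gamma_*\bar e_t.$$
By symmetry among the labels,
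$$e_{t+1}^2=K\,E\sum_im_iR_i(x)^2=\rho^2+K\,E\sum_i(m_i-K^{-1})R_i(x)^2.$$

As in (10), the law of $(m,x)$ has relative entropy at most $\kappa e_t^2$ with respect to the law under which $x$ is $N(0,s^2I)$ and independent of $m$. Since $|R_i|\le2\delta$, Lemma 2 gives
$$e_{t+1}^2\le\rho^2+K(8\kappa\delta^2)^{1/2}e_t\rho\le\{\rho+(2K)^{1/2}\omega e_t\}^2.$$
Thus $e_{t+1}\le r_L+q\max(e_t,e_{t-1})$, and (6) follows by induction. ∎

## C. Proof of Theorem 2

By Theorem 1 it suffices to arrange that $q\le L\gamma+\eta$. First fix $K$ with $L/K<\eta/2$. We show that $\Gamma$ can be brought below any number exceeding $\gamma$, while $\omega\to0$ and $b$ stays bounded.

For a bounded odd function $\beta$, write
$$J_\beta(t)=\varphi(t)^{-1}\int_t^\infty\beta(x)\varphi(x)\,dx.$$
This function is even, continuous and bounded by $(\pi/2)^{1/2}\sup|\beta|$.

*Assumption 1.* Let $a_0=2/(2-\alpha)$, so that
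$$a_0-1=1-(1-\alpha)a_0=\gamma.$$
Fix $\theta>0$. Choose a smooth odd $\chi$ whose derivative has compact support, lies in $[0,a_0]$ and equals $a_0$ on a long interval about zero. If the interval is long enough, $\mu_F(u)=\int\chi'(y-u)\,dF(y)$ satisfies
$$(1-\alpha)a_0-\theta\le\mu_F(u)\le a_0\qquad(F\in\mathcal F,\ |u|\le2\delta).$$
Hence $|1-\mu_F(u)|\le\gamma+\theta$.

Let $\beta(t)=T\tanh(t/T)$. Then $0\le J_\beta\le1$, and $J_\beta\to1$ pointwise as $T\to\infty$. Fix $T$ with $\|1-J_\beta(Z)\|_{L^2}\le\theta$.

Take $c(w,y)=1+s^{-1}\beta(w/s)\chi(y)$. This is admissible for large $s$, and
$$V(w,y)=\chi'(y)J_\beta(w/s)/c(w,y).$$
As $s\to\infty$, we have $c\to1$ uniformly, $b=O(1)$ and $\kappa=O(s^{-2})$, so $\omega\to0$. For each $t$, moreover, $v_F(st,u)\to J_\beta(t)\mu_F(u)$, boundedly and uniformly in $F$ and $|u|\le2\delta$. Therefore $\limsup\Gamma\le\gamma+3\theta$. Since $\theta$ is arbitrary, part a) follows.

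*Reduction for part b).* For a fixed admissible kernel, $\omega\to0$ as $\delta\to0$. The function $V$ is bounded and is Lipschitz on every strip $\{|w|\le T\}$. By dominated convergence,
$$\Gamma\to\sup_F\|1-v_F(sZ,0)\|_{L^2},$$
where
$$\varphi_s(w)\,v_F(w,0)=\int_w^\infty\varphi_s(x)\int\partial_yc(x,y)\,dF(y)\,dx. \tag{14}$$

Put $G=\min(I,I_\Phi/s)$. This is concave and vanishes at $0$ and $1$. Put also
$$v^*(w)=G\{\bar\Phi(w/s)\}/\varphi_s(w).$$
By (8), $\|1-v^*(sZ)\|_{L^2}=\gamma$. It remains to find kernels for which $v_F(\cdot,0)$ approaches $v^*$ in $L^2(\varphi_s)$, uniformly in $F$.

*Assumption 2.* Here $G$ is symmetric about $1/2$ and $|G'|\le2f_0$. Thus
$$\beta^*(t)=G'\{\bar\Phi(t)\}/(2f_0)$$
is odd almost everywhere, is bounded by one, and satisfies $2sf_0J_{\beta^*}(t)=v^*(st)$.

Use (3) with $\chi(y)=\tanh(y/h)$. Let $\beta$ run through odd mollifications of $\beta^*$, scaled so that $\sup|\beta|<1$ and converging to $\beta^*$ almost everywhere. Uniformly over $\mathcal F$,
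$$\int\chi'\,dF=-\int\chi''(y)\{F(y)-\tfrac12\}\,dy=2f_0+O(h).$$
By (14), $v_F(st,0)=sJ_\beta(t)\int\chi'\,dF$. Letting $h\to0$ and $\beta\to\beta^*$ gives the required limit by dominated convergence.

*Assumption 3.* Let $W\sim N(0,s^2)$. Since $G$ is concave and $G\le I$, with equality at $0$ and $1$, the variable $G'\{\bar\Phi(W/s)\}$ is dominated by $\sigma(\epsilon)$ in the convex order. Two integrable variables in this order admit a martingale coupling (Strassen, 1965). We can therefore couple $W$ and $\epsilon$ so that $E\{\sigma(\epsilon)\mid W\}=G'\{\bar\Phi(W/s)\}$. Then
$$E[\sigma(\epsilon)1\{W>w\}]=\varphi_s(w)v^*(w).$$

We smooth this coupling by Bernstein copulas (Sancetta and Satchell, 2004). Replace each of the uniform variables $U=\Phi(W/s)$ and $U=F(\epsilon)$ by a conditionally independent beta variable with parameters $\lceil NU\rceil$ and $N+1-\lceil NU\rceil$. With probability $1/N$, use two independent uniform variables instead. The new pair has uniform margins and a polynomial density $C_N\ge1/N$. It converges in probability to the old pair.

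The kernel with $c(w,y)=C_N\{\Phi(w/s),F(y)\}$ is admissible. Let $(W_N,\epsilon_N)$ be the corresponding pair. Integration by parts in (14) gives
$$\varphi_s(w)\,v_F(w,0)=E[\sigma(\epsilon_N)1\{W_N>w\}].$$
Because the margins are fixed, approximation of $\sigma\circ F^{-1}$ by continuous functions shows that $\sigma(\epsilon_N)\to\sigma(\epsilon)$ in $L^1$. Hence $v_F(w,0)\to v^*(w)$ for each $w$.

For domination, put $p=\bar\Phi(|w|/s)$ and let $\sigma^\downarrow$ be the decreasing rearrangement of $|\sigma(\epsilon)|$. Since $E\sigma(\epsilon)=0$,
$$|v_F(w,0)|\le s(\pi/2)^{1/2}\,p^{-1}\int_0^p\sigma^\downarrow .$$
This bound is square integrable, by Hardy's inequality and finiteness of the Fisher information. Dominated convergence completes the proof. ∎

## D. Proof of Theorem 3

The proof draws a signal at random, constructs a smoother that responds only near Gaussian data from that signal, and shows that the procedure never obtains a response. By translation, take $g^0=0$. The amplitude $d$ is chosen small first, and then $n$ is taken large.

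*The prior.* Let $g_i=d\xi_i$, with independent uniform signs $\xi_i$. Under Assumption 2 let every $F_i$ be the Laplace law, and under Assumption 3 let $F_i=F$. In both cases put $\nu_i=1$, and let $f$ and $\sigma$ be the density and score of this law.

Under Assumption 1 let $H=N(0,d^{-2})$ and draw, independently of each other and of $\xi$,
$$(\nu_i,F_i)=\begin{cases}(1,\ (1-\alpha)F_0+\alpha H)&\text{with probability }1/(2-\alpha),\\(-1,\ F_0)&\text{otherwise.}\end{cases}$$
In this case set $\sigma\equiv0$ and $I\equiv0$.

Write $\bar\nu=E\nu_i$. In all three cases,
$$\gamma^2=E\psi(sZ)_+^2,\qquad\psi(t)=\bar\nu-I\{\bar\Phi(t/s)\}/\varphi_s(t). \tag{15}$$

Put $\vartheta_i=\nu_i\xi_i$ and $\mu(y)=E(\vartheta_i\mid y_i=y)$. We claim that, uniformly for bounded $\lambda$,
$$E\{\mu(y_i)/d-\lambda\}_+\to E\{\sigma(\epsilon)-\lambda\}_+\qquad(d\to0). \tag{16}$$
Under Assumptions 2 and 3 the left side equals
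$$\int\Big\{\frac{f(y-d)-f(y+d)}{2d}-\lambda\,\frac{f(y-d)+f(y+d)}2\Big\}_+dy,$$
and the two fractions converge in $L^1$ to $-f'$ and $f$.

Under Assumption 1, the terms involving $F_0$ cancel in the signed measure $E(\vartheta_i;\,y_i\in\cdot)$. What remains is
$$\frac{\alpha}{2(2-\alpha)}\{H(\cdot-d)-H(\cdot+d)\}.$$
Thus $E|\mu(y_i)|\le d^2$, and (16) holds again.

*The smoother.* If $\gamma=0$, take $S\equiv0$ and $\gamma'=0$, and go to the last step. Otherwise fix $0<\gamma'<\gamma$, noting that $\gamma\le1$.

By (15), truncating and smoothing $\psi_+/\gamma$ gives a nonnegative, compactly supported $C^1$ function $a$ and a number $\theta>0$ such that $Ea(sZ)^2=1$ and
$$\bar\nu\,Ea(sZ)-\Sigma\ge\gamma'+7\theta,\qquad\Sigma=\int a(t)\,I\{\bar\Phi(t/s)\}\,dt. \tag{17}$$

Let $\lambda(t)$ be the $\Phi(t/s)$ quantile of $\sigma(\epsilon)$. It attains the infimum defining $I\{\bar\Phi(t/s)\}$ and is bounded on the support of $a$. Put
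$$A(z)=\int_{-\infty}^za(t)\,dt,\qquad B(z)=\int_{-\infty}^za(t)\lambda(t)\,dt,\qquad M(v)=\int a(t)\{v-\lambda(t)\}_+dt.$$
The functions $A$ and $B$ are bounded and Lipschitz, and
$$vA(z)\le M(v)+B(z),\qquad EM\{\sigma(\epsilon)\}+EB(sZ)=\Sigma. \tag{18}$$

Let $\mathcal T$ be the set of $x\in\mathbb R^n$ satisfying
$$\frac1n\sum_i\vartheta_iA(x_i)\ge d\{\bar\nu Ea(sZ)-\theta\},$$
$$\frac1n\sum_i a(x_i)^2\le(1+\theta)^2,\qquad\frac1n\sum_i B(x_i)\le EB(sZ)+\theta .$$
We have $E\vartheta_iA(d\xi_i+sZ)=d\bar\nu Ea(sZ)+O(d^2)$. For small $d$, the law of large numbers therefore shows that $g+sZ\in\mathcal T$ with probability tending to one, under the prior and $Z$ jointly.

Define
$$S(z)=g\,\Big\{\min(1,L\gamma')-\frac{L\,\mathrm{dist}(z,\mathcal T)}{d\sqrt n}\Big\}_+,$$
with $S\equiv0$ if $\mathcal T$ is empty. This map is $L$-Lipschitz because $\|g\|=d\sqrt n$. Its error never exceeds $d\sqrt n$, and equals $(1-L\gamma')_+d\sqrt n$ on $\mathcal T$. Thus, with prior probability tending to one,
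$$r(S,g)\le\{(1-L\gamma')_++\eta/2\}\,d\sqrt n. \tag{19}$$

*The queries.* If $S(z)\ne0$, then $\|z-x\|<\gamma'd\sqrt n$ for some $x\in\mathcal T$. Taylor's theorem and the Cauchy–Schwarz inequality give, for small $d$,
$$\begin{aligned}\frac1n\sum_i\vartheta_iA(z_i)&\ge d\{\bar\nu Ea(sZ)-\theta\}-(1+\theta)\gamma'd-\tfrac12d^2\sup|a'|\\&\ge d\{\bar\nu Ea(sZ)-\gamma'-3\theta\}.\end{aligned}$$
Since $B$ is Lipschitz, also $n^{-1}\sum B(z_i)\le EB(sZ)+2\theta$ for small $d$.

Consider the event
$$\mathcal E=\Big[\frac1n\sum_i M\{\mu(y_i)/d\}\le EM\{\sigma(\epsilon)\}+\theta\Big].$$
By (16), for small $d$ its probability tends to one. On $\mathcal E$, relation (18) gives $n^{-1}\sum\mu(y_i)A(z_i)\le d(\Sigma+3\theta)$ for every $z$ with $S(z)\neq0$. By (17), every such $z$ then satisfies
$$\frac1n\sum_i\{\vartheta_i-\mu(y_i)\}A(z_i)\ge\theta d. \tag{20}$$

Now run the procedure with the zero smoother. Its queries and its output $\hat g_0$ depend only on $y$ and its internal randomness. Given these, the $\vartheta_i$ are independent signs with means $\mu(y_i)$. By Hoeffding's inequality, each query satisfies (20) with probability at most $e^{-2c_0n}$, where
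$$c_0=\theta^2d^2/(4\sup A^2).$$
A union bound over $e^{c_0n}$ queries shows that, with probability tending to one, $S$ vanishes at all of them. On that event the run with $S$ is identical, and $\hat g=\hat g_0$.

*The error.* Project the outputs onto $[-d,d]^n$. This can only reduce their errors, and bounds each squared error by $4nd^2$. Comparison with the posterior mean gives
$$E\|\hat g_0-g\|^2\ge nd^2\{1-E|E(\xi_1\mid y_1)|\}.$$
The subtracted expectation is the total variation distance between the shifts by $d$ and $-d$ of the marginal error law. It tends to zero with $d$, by $L^1$ continuity of translation and, under Assumption 1, the choice of $H$.

The events on which $\hat g\ne\hat g_0$ or (19) fails have probability $o(1)$, so they contribute $o(nd^2)$. For small $d$ and large $n$, some value of $(\xi,\nu)$ therefore satisfies both (19) and $\|\hat g-g\|_{L^2}\ge(1-\eta)d\sqrt n$. Choosing $\gamma'$ with $L(\gamma-\gamma')\le\eta/2$ completes the proof. ∎

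## E. Two lemmas

**Lemma 1 (Information in one pseudo observation).** *Let $|u|\le2\delta$. Let $p_u(x)$ be either $k(x-u\mid y-u)$, for an admissible kernel and any $y$, or $\varphi_s(x-u)$. Then $\mathrm{KL}(p_u\,\|\,p_0)\le\kappa u^2$.*

*Proof.* In the second case the relative entropy is $u^2/(2s^2)$, and $\sup c\ge1$.

In the first case put $\Lambda=\sup|(\partial_w+\partial_y)\log c|$ and
$$N_t(x)=(|x-t|+\delta)/s^2+\Lambda.$$
For every $t$ between $0$ and $u$,
$$|\partial_tp_t(x)|\le p_t(x)N_t(x),\qquad|\log\{p_u(x)/p_0(x)\}|\le|u|N_t(x).$$
Therefore
$$\mathrm{KL}(p_u\,\|\,p_0)\le\int(p_u-p_0)\log\frac{p_u}{p_0}\le u^2\sup_t\int p_tN_t^2\le\kappa u^2.$$
The last step uses $p_t(x)\le(\sup c)\,\varphi_s(x-t)$ and Minkowski's inequality. ∎

**Lemma 2 (Decoupling).** *Let $P$ and $Q$ be laws of $(X,Y_1,\dots,Y_n)$. Under $P$, suppose that the $Y_i$ are independent given $X$. Let $\zeta_i=\zeta_i(X,Y_i)$ satisfy $|\zeta_i|\le C$ and $E_P(\zeta_i\mid X)=0$. Then, for bounded $a_i=a_i(X)$,*
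$$E_Q\sum_ia_i\zeta_i\le C\Big\{2\,\mathrm{KL}(Q\,\|\,P)\,E_Q\sum_ia_i^2\Big\}^{1/2}.$$

*Proof.* For $\lambda>0$ put
$$T=\lambda\sum_i a_i\zeta_i-\tfrac12\lambda^2C^2\sum_i a_i^2.$$
Hoeffding's lemma, applied conditionally on $X$, gives $E_Pe^T\le1$. The variational inequality for relative entropy then gives $E_QT\le\mathrm{KL}(Q\,\|\,P)$. Divide by $\lambda$ and optimize over $\lambda$. ∎
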